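# Spectral clustering can be more accurate than exact modularity maximization for networks with an overlapping structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering loses accuracy when communities overlap. Since it is a relaxation of modularity maximization, one may hope to gain by tightening the relaxation or by solving the discrete problem exactly. We prove that both can do harm in the overlapping stochastic block model of Noguchi and Kawamoto, where accuracy is measured outside the overlap. For degrees that diverge at most logarithmically, we find the exact error exponent of the maximum-modularity partition into two groups, except on two phase boundaries. We also bound the exponent of every method that optimizes a function of the group sizes and edge counts of such a partition, with ties broken uniformly. This bound is strictly below the information-theoretic exponent. At logarithmic degree, one of the two leading eigenvectors of the modularity matrix attains the latter, except at one degenerate overlap density. At logarithmic degree and below an explicit overlap density, the semidefinite relaxation is also strictly suboptimal.

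## I. Introduction

Community detection methods usually assign each node to one group, although real communities often share nodes. To see what this mismatch costs, Noguchi and Kawamoto [1] introduced a stochastic block model (SBM) with two community blocks and an overlapping block attached equally to both. They partitioned it into two groups with the leading eigenvector of the modularity matrix [2]. Their replica analysis of sparse graphs indicates that a larger or denser overlap lowers the accuracy.

It is natural to blame the relaxation. The eigenvector maximizes modularity on a sphere, whereas a partition is a corner of a cube. Semidefinite programming (SDP) gives a tighter relaxation, and it is valued for its robustness to departures from the model [3–5]. In this paper, we ask how much accuracy can be recovered by using the SDP, the exact maximizer, or a different objective function.

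We measure accuracy by the exponential rate at which the fraction of errors decays with the degree. Without an overlap, the choice of method does not affect this rate. The optimal rate and the threshold for exact recovery are known [6–8]. They are attained by likelihood maximization, by SDP [5,9] and, at logarithmic degree, by spectral clustering [10]. For general block models, the threshold is given by the Chernoff–Hellinger divergence [11].

Several studies concern less favorable settings. Bickel and Chen [12] gave conditions for the consistency of modularity when the degree grows faster than logarithmically and the planted partition optimizes the expected objective. SDP can miss the optimal threshold for a small hidden community [13] and for some general block models [14]. Spectral bisection tolerates certain semirandom perturbations [15]. These results do not give the accuracy of the exact maximizer in the present model. Unless the overlap is dense, the expected objective only asks that it be cut in half. The labels of a positive fraction of the nodes are then set by the ground state of a spin glass.

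We handle this ground state by an exchangeability argument that never computes it. Every method that forces a binary label on the overlapping nodes turns them into noisy voters. The eigenvector lets them abstain. For a sparse enough overlap, we thereby find a range of logarithmic degrees in which spectral clustering makes no error, while the exact maximizer and the SDP each make polynomially many.

Our main results are the lower bounds on the errors and the matching upper bound for modularity (Theorems 2–4). Theorem 1, which serves as the benchmark, adapts the leave-one-out method of Ref. [10] and the node-swapping argument of Refs. [6,7].

Section II defines the model and the methods. Section III presents the exchangeability argument, Sec. IV states and interprets the results, and Sec. V summarizes them. The longer proofs are in the appendices.

## II. Overlapping stochastic block model

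### A. Model and accuracy

The node set consists of community blocks $V_1,V_3$ of size $n$ and an overlapping block $V_2$ of size $\alpha n$. Put $N=(2+\alpha)n$ and $V_c=V_1\cup V_3$. Edges are independent, with probabilities given by the affinity matrix of Ref. [1],

$$
\begin{pmatrix}1&1&\epsilon\\ 1&\sigma&1\\ \epsilon&1&1\end{pmatrix}\rho,\qquad \rho=\frac Ln .
$$

The parameters $\alpha>0$, $0<\epsilon<1$ and $\sigma\ge0$ are fixed. **Throughout, $n\to\infty$, $L\to\infty$ and $L=O(\log n)$.** The *logarithmic regime* is $L=\kappa\log n$ with $\kappa>0$ fixed. We write whp for "with probability tending to one." Constants $C,c$ may depend on the fixed parameters.

Let $s_i=1,0,-1$ on $V_1,V_2,V_3$, respectively. For $x\in\{\pm1\}^N$, let

$$
\operatorname{Err}(x)=\min_{\pm}\#\{i\in V_c:x_i\ne\pm s_i\}.
$$

The accuracy defined in Ref. [1] equals $1-\operatorname{Err}(x)/2n$.

A method has *exponent at least $J$* if, for each $\delta>0$, whp $\operatorname{Err}\le ne^{-(J-\delta)L}$. It has *exponent at most $J$* if, for each $\delta>0$, whp $\operatorname{Err}\ge\lfloor ne^{-(J+\delta)L}\rfloor$. It has *exponent $J$* if both hold. In the logarithmic regime, exponent $J$ means no errors when $\kappa J>1$ and $n^{1-\kappa J+o(1)}$ errors when $\kappa J<1$.

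### B. Partitioning methods

Let $A$ be the adjacency matrix, $d$ the degree vector, and $\mathrm{vol}=\sum_id_i$. The modularity matrix is $M=A-dd^\top/\mathrm{vol}$.

- *Spectral clustering* returns the signs of an eigenvector of $M$.
- *Modularity maximization* returns a maximizer of $x^\top Mx$ over $\{\pm1\}^N$.
- The *SDP* maximizes $\langle M,X\rangle$ over $X\succeq0$ with unit diagonal.

The *table* of a partition $x$ consists of its group sizes and its edge counts $e_{++},e_{+-},e_{--}$. A *two-group method* is specified by an arbitrary function $\Phi$ of the table, which may depend on $n$ and on the model parameters. It returns either a uniformly random maximizer of $\Phi$, or a partition drawn with probability proportional to $\Phi\ge0$.

Examples are modularity at any resolution, minimum bisection, ratio cut, normalized cut, the two-block profile likelihood with or without degree correction, and sampling from a two-block posterior.

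## III. Exchangeability analysis

### A. Macroscopic form of the modularity

Let $\bar A$ be the block-constant matrix of edge probabilities, including the diagonal. Let $\bar M$ be its modularity matrix, and put $W=A-\bar A$. Define

$$
\Gamma=2(1+\epsilon)+4\alpha+\sigma\alpha^2,\qquad
\omega=\frac{\alpha(2+\sigma\alpha)}{\Gamma},\qquad
\tau=\frac{2\alpha^2[\sigma(1+\epsilon)-2]}{\Gamma}.
$$

Here $\omega$ is the share of the total degree carried by $V_2$. If the numbers or vectors $v_i$ have block means $m_1,m_2,m_3$, direct calculation gives

$$
\sum_{i,j}\bar M_{ij}\langle v_i,v_j\rangle=nLF,\qquad
F=\frac{1-\epsilon}{2}|m_1-m_3|^2+\tau\Big|\frac{m_1+m_3}{2}-m_2\Big|^2. \tag{1}
$$

For large enough $C$, the following event $\mathcal E$ holds whp (Appendix A).

1. $|x^\top Wx'|\le Cn\sqrt L$ for all $x,x'\in[-1,1]^N$.
2. All degrees are at most $C\log n$.
3. Every set of at most $n/L^2$ nodes has total degree at most $Cn/L$.
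4. In the logarithmic regime, $\|W\|\le C\sqrt L$.

On $\mathcal E$, we have $x^\top Mx=nLF+O(n\sqrt L)$ uniformly over partitions. In the logarithmic regime we also have $\|M-\bar M\|=O(\sqrt L)$, because $d=\bar A\mathbf 1+W\mathbf 1$.

### B. The overlapping block as seen from a community node

Write $x=(y,z)$, where $y$ labels $V_c$ and $z$ labels $V_2$. Fix $y$ and put $Y_\pm=\{i:y_i=\pm1\}$. For $j\in V_2$, let $D_j^\pm$ be the number of neighbors of $j$ in $Y_\pm$. Let $\mathcal F_y$ be generated by these numbers, the graph on $V_2$, and any independent auxiliary randomness. Let $\chi$ be the triple of edge counts of $y$ inside $V_c$. It takes at most $N^6$ values.

**Lemma 1.** *The table of $(y,z)$ is determined by $z$, $\chi$ and $\mathcal F_y$. Given $\mathcal F_y$, the neighborhoods of the nodes $j\in V_2$ in $Y_+$ and $Y_-$ are independent uniform subsets of sizes $D_j^\pm$. They are independent of the graph on $V_c$, which keeps its original law.*

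*Proof.* The first statement follows by counting edges. The others hold because every pair in $V_2\times V_c$ is an edge independently with the same probability $\rho$. ∎

Thus the best labeling of the overlap, given $y$, does not depend on *which* community nodes its edges reach.

The *profile* of a node is the pair (number of $+$ neighbors, number of $-$ neighbors). If $y\approx s$ and $z$ has mean $m$, Lemma 1 suggests that a node of $V_k$ has a Poisson profile with mean $L\nu^k(m)$, where

$$
\nu^1(m)=\Big(1+\alpha\tfrac{1+m}2,\ \epsilon+\alpha\tfrac{1-m}2\Big),\qquad
\nu^3(m)=\Big(\epsilon+\alpha\tfrac{1+m}2,\ 1+\alpha\tfrac{1-m}2\Big).
$$

The corresponding rate function is

$$
K(\pi\|\nu)=\sum_\pm\big[\pi_\pm\log(\pi_\pm/\nu_\pm)-\pi_\pm+\nu_\pm\big].
$$

The next lemma shows that rare profiles do occur at this rate.

**Lemma 2.** *Fix $J\ge0$ and $\delta>0$, and put $R=ne^{-(J+\delta)L}$. Let $y$ differ from $s$ on at most $n/L^2$ nodes. Let $z\in\{\pm1\}^{V_2}$, with mean $m$, and $\pi^1,\pi^3\in[0,\infty)^2$ be $\mathcal F_y$-measurable. For large $n$, uniformly in these choices, the following implication fails with probability at most $2e^{-R}$.*

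*If $\mathcal E$ holds and $K(\pi^k\|\nu^k(m))\le J$ for $k=1,3$, then some independent set contains, for each $k=1,3$, at least $R$ nodes $i\in V_k$ with $y_i=s_i$ and profile $\lfloor L\pi^k\rfloor$.*

*The same holds for $\alpha=0$.*

The proof is in Appendix A. We use the lemma together with two observations.

*Counting.* Put $k_0=ne^{-(J+2\delta)L}$. In proving $\operatorname{Err}\ge\lfloor k_0\rfloor$, we may assume $k_0\ge1$. Then $R=k_0e^{\delta L}$ and $R\ge n^{\delta/(J+2\delta)}$. The number of pairs $(y,\chi)$ with $y$ in a Hamming ball of radius $k_0$ is therefore at most

$$
N^6(2en/k_0)^{k_0}=e^{o(R)}. \tag{2}
$$

Hence Lemma 2 applies whp to all such pairs around $s$ at once, even if $z$ depends on $(y,\chi)$.

*Swapping.* Suppose that $\pi^1=\pi^3$ in Lemma 2. Pair the nodes found in $V_1$ with those found in $V_3$. Exchanging the labels within any set of pairs preserves the table, because paired nodes have equal profiles and none of the nodes are adjacent. So at least $2^R$ partitions share the table of $(y,z)$ and its labels on $V_2$.

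## IV. Accuracy of the partitioning methods on the overlapping SBM

### A. Spectral clustering and the exact maximizer

Put

$$
J_0=(1-\sqrt\epsilon)^2,\qquad \tau_{\rm sp}=\frac{2\alpha(1-\epsilon)}{2+\alpha}.
$$

**Theorem 1.** *When the planted partition is uniformly random, every algorithm has exponent at most $J_0$, even if it is told $V_2$. In the logarithmic regime, spectral clustering has exponent $J_0$, using the leading eigenvector if $\tau<\tau_{\rm sp}$ and the second one if $\tau>\tau_{\rm sp}$.*

For the exact maximizer, define

$$
g_m(t)=\nu^1_+(m)\big(1-e^{-t(1-\omega m)}\big)+\nu^1_-(m)\big(1-e^{t(1+\omega m)}\big),\qquad I(m)=\max_{t\ge0}g_m(t).
$$

In particular,

$$
J_{\rm split}:=I(0)=\Big(\sqrt{1+\alpha/2}-\sqrt{\epsilon+\alpha/2}\Big)^2<J_0. \tag{3}
$$

**Theorem 2.** *The following statements hold simultaneously for all maximizers of $x^\top Mx$ over $\{\pm1\}^N$.*

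*(a) If $\sigma<2/(1+\epsilon)$, that is, $\tau<0$, the overlap is whp split evenly up to $o(n)$ nodes. The exponent is $J_{\rm split}$.*

*(b) If $0<\tau<2(1-\epsilon)/3$, whp all but $o(n)$ overlapping nodes join the same group. The exponent is $\min\{I(1),I(-1)\}$.*

*(c) If $\tau>2(1-\epsilon)/3$, the accuracy tends to $1/2$ in probability.*

In case (a), take $1/J_0<\kappa<1/J_{\rm split}$. Whp, the leading eigenvector then classifies every community node correctly, and every exact maximizer misclassifies $n^{1-\kappa J_{\rm split}+o(1)}$ of them.

### B. Other objective functions

No other function of the table closes the gap. Define

$$
J_*=\max_{0\le\lambda\le1}\Big[1+\epsilon+\alpha-(1+\alpha)^\lambda(\epsilon+\alpha)^{1-\lambda}-\epsilon^\lambda\Big]. \tag{4}
$$

**Theorem 3.** *For every $\sigma\ge0$, every two-group method has exponent at most $J_*$, and $J_*<J_0$. If the mean label that the method assigns to $V_2$ tends to zero in probability, its exponent is at most $J_{\rm split}$.*

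No continuity of $\Phi$ is required. By Theorem 2(a), modularity attains the second bound whenever $\tau<0$. It attains the first in case (b) if

$$
\frac{1-\omega}{1+\omega}=\frac{\log[(1+\alpha)/(\epsilon+\alpha)]}{\log(1/\epsilon)}. \tag{5}
$$

Indeed, the substitution $t(1+\omega)=(1-\lambda)\log(1/\epsilon)$ then turns $g_1$ into the bracket in Eq. (4). The substitution $t(1+\omega)=\lambda\log(1/\epsilon)$ does the same for $g_{-1}$. For $\epsilon=1/4$ and $\alpha=1$, Eq. (5) gives $\sigma\approx2.39$ and $\tau\approx0.22$, which lies in case (b).

### C. Semidefinite relaxation

Call $i\in V_c$ *misplaced* by $X$ if $s_i(Xs)_i<0$. This means that $X$ makes $i$ more similar, on average, to the opposite community block than to its own. For $0\le q\le1$, let

$$
\tilde g_q(t)=1+\epsilon-e^{-t}-\epsilon e^t-\alpha(\cosh qt-1),\qquad \tilde J(q)=\max_{t\ge0}\tilde g_q(t).
$$

This is the exponent of a majority vote in which overlapping neighbors cast random votes $\pm q$. It decreases strictly and continuously from $\tilde J(0)=J_0$ to $\tilde J(1)=J_{\rm split}$. With $Z$ a standard Gaussian variable, put

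$$
\gamma=\max_{0\le\theta\le1}\Big(\theta\sqrt{2/\pi}-2\theta^2\sqrt{\sigma\alpha}\Big),\qquad
q_*=\sup_{T>0}\frac{\gamma-\mathbb E(|Z|-T)_+}{T}. \tag{6}
$$

Then $0<q_*\le1$. Moreover, $q_*=1$ at $\sigma=0$, and $q_*\to1$ as $\sigma\alpha\to0$.

**Theorem 4.** *Assume the logarithmic regime and $\sigma<2/(1+\epsilon)$. For each $\delta>0$, whp every optimal solution of the SDP misplaces at least $\lfloor ne^{-(\tilde J(q_*)+\delta)L}\rfloor$ nodes.*

Thus the SDP misplaces polynomially many nodes throughout the nonempty range $1/J_0<\kappa<1/\tilde J(q_*)$, where spectral clustering is exact.

### D. Effects of the size and density of the overlap

In the logarithmic regime, the size $\alpha$ does not affect the exponent of spectral clustering. By contrast, $J_{\rm split}\sim(1-\epsilon)^2/2\alpha$ for large $\alpha$. The exact maximizer can therefore need an arbitrarily large multiple of the degree that its relaxation needs.

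The density $\sigma$ has no effect on the exponent of the maximizer while $\sigma<2/(1+\epsilon)$. The boundary $\sigma=2/(1+\epsilon)$ is the line on which the model coincides with the generalized mixed-membership SBM of Ref. [1].

For $\epsilon=1/4$ and $\alpha=1$, the values are as follows.

| Method | Exponent | Threshold $\kappa$ for no errors |
|---|---|---|
| Leading eigenvector, $\tau<1/2$ | $0.250$ | $4$ |
| Any two-group method, any $\sigma$ | at most $0.170$ | at least $5.88$ |
| Exact modularity maximizer, $\sigma<1.6$ | $0.129$ | $7.77$ |

Spectral clustering does have a weakness of its own. For $\alpha<1$ and $\tau_{\rm sp}<\tau<2(1-\epsilon)/3$, the maximizer separates the community blocks, whereas the leading eigenvector separates $V_2$ from $V_c$. The second eigenvector must then be used.

## V. Summary

We examined whether the accuracy of spectral clustering on the overlapping SBM can be improved by optimizing more faithfully. At logarithmic degree, and with the appropriate eigenvector, its exponent is already optimal. Every two-group method has a smaller exponent, and so does the SDP when $\sigma<2/(1+\epsilon)$. For modularity maximization we determined the loss exactly.

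Our results require a diverging degree, so they do not locate the detectability limit at fixed degree studied in Ref. [1]. On the boundaries $\tau=0$ and $\tau=2(1-\epsilon)/3$, we have only the bound of Theorem 3 for modularity. For the SDP we proved a lower bound on the errors, and its exact exponent remains open.

## References

[1] C. Noguchi and T. Kawamoto, Fragility of spectral clustering for networks with an overlapping structure, arXiv:2003.02463.

[2] M. E. J. Newman, Proc. Natl. Acad. Sci. USA **103**, 8577 (2006).

[3] T. T. Cai and X. Li, Ann. Statist. **43**, 1027 (2015).

[4] A. Javanmard, A. Montanari, and F. Ricci-Tersenghi, Phase transitions in semidefinite relaxations, arXiv:1511.08769.

[5] Y. Fei and Y. Chen, Achieving the Bayes error rate in synchronization and block models by SDP, robustly, arXiv:1904.09635.

[6] E. Abbe, A. S. Bandeira, and G. Hall, Exact recovery in the stochastic block model, arXiv:1405.3267.

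[7] E. Mossel, J. Neeman, and A. Sly, Consistency thresholds for the planted bisection model, Electron. J. Probab. **21** (2016).

[8] A. Y. Zhang and H. H. Zhou, Ann. Statist. **44**, 2252 (2016).

[9] B. Hajek, Y. Wu, and J. Xu, Achieving exact cluster recovery threshold via semidefinite programming, arXiv:1412.6156.

[10] E. Abbe, J. Fan, K. Wang, and Y. Zhong, Ann. Statist. **48**, 1452 (2020).

[11] E. Abbe and C. Sandon, Community detection in general stochastic block models, Proc. FOCS (2015).

[12] P. J. Bickel and A. Chen, Proc. Natl. Acad. Sci. USA **106**, 21068 (2009).

[13] B. Hajek, Y. Wu, and J. Xu, Semidefinite programs for exact recovery of a hidden community, arXiv:1602.06410.

[14] A. Perry and A. S. Wein, A semidefinite program for unbalanced multisection in the stochastic block model, arXiv:1507.05605.

[15] A. Bhaskara *et al.*, On the robustness of spectral algorithms for semirandom stochastic block models, arXiv:2412.14315.

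[16] J. Lei and A. Rinaldo, Ann. Statist. **43**, 215 (2015).

[17] W. Hoeffding, J. Amer. Statist. Assoc. **58**, 13 (1963).

[18] O. Guédon and R. Vershynin, Probab. Theory Relat. Fields **165**, 1025 (2016).

## Appendix A: Typical graphs and atypical nodes

### 1. The event $\mathcal E$

Property 1 follows from Bernstein's inequality and a union bound over the $4^N$ pairs of corners. Property 2 follows from the Chernoff bound.

For property 3, a fixed set of $u=\lfloor n/L^2\rfloor$ nodes meets more than $CuL$ edges with probability at most $e^{-cuL}$. There are only $e^{O(u\log L)}$ such sets.

Property 4 follows from Theorem 5.2 of Ref. [16]. It states that, for independent edges with probabilities at most $\Delta/N$ and $\Delta\ge c\log N$, one has $\|A-\mathbb EA\|\le C\sqrt\Delta$ with probability at least $1-1/N$.

For each $y$, the event $\mathcal E$ implies the $\mathcal F_y$-measurable event $\mathcal H_y$ that

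$$
D_j^\pm\le C\log n,\qquad \Big|\sum_{j\in O}D_j^\pm-\rho|O||Y_\pm|\Big|\le Cn\sqrt L \tag{A1}
$$

for all $j\in V_2$ and $O\subset V_2$.

### 2. Proof of Lemma 2

Condition on $\mathcal F_y$. We may assume $\mathcal H_y$ and $K(\pi^k\|\nu^k(m))\le J$. In particular, the $\pi^k$ are bounded.

Expose the full neighborhoods of $2\lfloor n/2L^2\rfloor$ nodes, taken alternately from $V_1$ and $V_3$. Each time, choose the first node with $y_i=s_i$ that is neither exposed nor adjacent to an exposed node. If the exposed degrees sum to more than $Cn/L$, stop and count all remaining trials as successes. This does not happen on $\mathcal E$. Before stopping, only $o(n)$ nodes are unavailable, so a choice always exists. The exposed nodes form an independent set.

Suppose that $i\in V_k\cap Y_b$ is chosen. Given the past, its edges to unexposed nodes of $V_c$ have their original independent laws. By Lemma 1, it is independently joined to each $j\in V_2$ with probability

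$$
\frac{D_j^b-\#\{\text{exposed neighbors of }j\text{ in }Y_b\}}{\#\{\text{unexposed nodes of }Y_b\}}.
$$

By Eq. (A1), the two entries of its profile are independent sums of Bernoulli variables. Their parameters are at most $p_{\max}=O(\log n/n)$, and their means are $L\nu^k_\pm(m)+o(L)$.

Such a sum, with mean $\Lambda\asymp L$, takes a given value $p=O(L)$ with probability at least

$$
e^{-\Lambda-o(1)}\,(\Lambda-p\,p_{\max})^p/p!\,.
$$

By Stirling's formula, each trial therefore yields the required profile with conditional probability at least $e^{-(J+\delta/2)L}$. For each $k$, the number of successes dominates a binomial variable whose mean is at least $8R$ for large $n$. By the Chernoff bound, it is below $R$ with probability at most $e^{-R}$. ∎

## Appendix B: Derivation of the optimal exponent

### 1. The bound for all algorithms

Given $V_2$ and the graph, the posterior probability of a balanced labeling of $V_c$ depends only on its cut size within $V_c$. Apply Lemma 2 to the graph on $V_c$, with $\alpha=0$, $y=s$ and $\pi^1=\pi^3=(\sqrt\epsilon,\sqrt\epsilon)$. Both rates equal $J_0$.

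By swapping, whp the true labeling has posterior probability at most $2^{-R}$. By Eq. (2), only $e^{o(R)}$ labelings lie within distance $k_0$ of the output or its negative. Hence

$$
\mathbb P(\operatorname{Err}\le k_0)\le o(1)+e^{o(R)}2^{-R}=o(1).
$$

### 2. Spectral clustering

By Eq. (1), $\bar M$ has the eigenvalue $(1-\epsilon)L$ with eigenvector $s$. It has the eigenvalue $\tau(2+\alpha)L/2\alpha$ with the block-constant eigenvector $(\alpha,-2,\alpha)$. Its other eigenvalues vanish. For $\tau\ne\tau_{\rm sp}$, the first of these is separated from all others by $cL$.

Work on $\mathcal E$. Let $(\lambda,u)$ be the corresponding eigenpair of $M$, with $\|u\|=\|s\|$ and $u\cdot s>0$. Then $\lambda=(1-\epsilon)L+O(\sqrt L)$ and $\|u-s\|\le C\sqrt{n/L}$. Define $M^{(i)}$ and $u^{(i)}$ in the same way after deleting the edges at $i$. They obey the same bounds, and $u^{(i)}$ is independent of those edges.

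The deletion changes $Au$ by at most $2d_i\|u\|_\infty$ in norm. It changes $d$ by at most $2d_i$ in norm, and $d\cdot u/\mathrm{vol}$ by $O(\|u\|_\infty/n)$. Thus $\|(M^{(i)}-\lambda)u\|\le CL\|u\|_\infty$, and the spectral gap gives

$$
\|u-u^{(i)}\|\le C\|u\|_\infty. \tag{B1}
$$

The set $\{j:|u_j^{(i)}-s_j|>L^{-1/4}\}$ has at most $Cn/\sqrt L$ elements. By independence and the Chernoff bound, whp every $i$ has at most $L/\sqrt{\log L}$ neighbors in its set. Together with Eq. (B1), this gives

$$
|(A(u-s))_i|\le\sqrt{d_i}\,\|u-u^{(i)}\|+\sum_{j\sim i}|u_j^{(i)}-s_j|=o(L)(1+\|u\|_\infty).
$$

Also $d\cdot u/\mathrm{vol}=O(L^{-1/2})$. The eigenvalue equation now yields first $\|u\|_\infty=O(1)$, and then $\lambda u_i=(As)_i+o(L)$ uniformly in $i$.

So, for any fixed $\eta>0$, an error at $i$ requires $s_i(As)_i\le\eta L$. The Chernoff bound with $e^t=\epsilon^{-1/2}$ gives this event probability at most $e^{-(J_0-t\eta-o(1))L}$. Markov's inequality shows that the exponent is at least $J_0$. The matching bound follows from part 1, since the method does not depend on the names of the nodes. This proves Theorem 1. ∎

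## Appendix C: Derivation of the exponent of modularity maximization

### 1. Block means and stability

On $\mathcal E$, the block means of every maximizer are within $o(1)$ of a maximizer of $F$ on $[-1,1]^3$. For $\tau<0$, these are $\pm(1,0,-1)$.

For $\tau>0$, put $v=|m_1+m_3|/2$. Then

$$
F\le2(1-\epsilon)(1-v)^2+\tau(1+v)^2.
$$

The right side is strictly convex in $v$. Its endpoint values are $2(1-\epsilon)+\tau$ and $4\tau$. Up to a global sign, they are attained only at $(1,\pm1,-1)$ and at $(1,-1,1)$, respectively. This proves (c) and the statements about the overlap.

Put $\mathcal M=\{0\}$ in case (a) and $\mathcal M=\{\pm1\}$ in case (b), and let $J=\min_{m\in\mathcal M}I(m)$. For $m\in\mathcal M$, the function $g_m$ is strictly concave and $g_m'(0)=1-\epsilon-\tau m/2>0$. It therefore has a positive maximizer.

Let $z^{y,\chi}$ be the lexicographically first $z$ maximizing the modularity computed from $\chi$ and $\mathcal F_y$. For fixed $\chi$, it is $\mathcal F_y$-measurable by Lemma 1. If $(y,z)$ is a maximizer, so is $(y,z^{y,\chi})$ with the actual value of $\chi$, and it has the same errors.

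It thus suffices to consider maximizers of this form. After a global sign change, their block means are $(1,m,-1)+o(1)$ with $m\in\mathcal M$. Hence $d\cdot x/\mathrm{vol}=\omega m+o(1)$. Flipping one label cannot increase the modularity, so

$$
x_i\sum_jA_{ij}(x_j-\omega m)\ge-o(1)\,d_i\qquad\text{for all }i. \tag{C1}
$$

### 2. Upper bound on the errors

Fix $m\in\mathcal M$, a small $\eta>0$, and a labeling $y$ whose error set $U$ has size $k=o(n)$. Put $x=(y,z^{y,\chi})$ with the actual $\chi$. For $i\in U$, let $t_i$ maximize $g_{s_im}$, and define

$$
\theta_{ij}=t_i\big[\eta-s_i(x_j-\omega m)\big],\qquad S=\sum_{i\in U}\sum_jA_{ij}\theta_{ij}.
$$

Since $x_i=-s_i$ on $U$, Eq. (C1) implies $S\ge0$.

Condition on $\mathcal F_y$ and on the graph on $V_c$. This fixes $x$. Let $\mathcal H$ be the event that $\mathcal H_y$ holds and that $z^{y,\chi}$ has mean $m+o(1)$, with the deterministic tolerance from part 1. It is determined by the conditioning.

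Theorem 4 of Ref. [17] states that the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. By Lemma 1, for $j\in V_2$ and $b=\pm$, the conditional expectation therefore satisfies

$$
\mathbb E\exp\Big(\sum_{i\in U\cap Y_b}A_{ij}\theta_{ij}\Big)\le\exp\Big(\frac{D_j^b}{|Y_b|}\sum_{i\in U\cap Y_b}(e^{\theta_{ij}}-1)\Big).
$$

Multiply over $j$ and $b$. On $\mathcal H$, the sum of $D_j^b/|Y_b|$ over the nodes with $z_j=\pm1$ equals $L\alpha(1\pm m)/2+o(L)$. The resulting bound is deterministic.

Next average over the edges in $V_c$, whose weights $\theta_{ij}$ depend only on $y$ and $m$. Edges inside $U$ contribute a factor $e^{O(k^2\rho)}=e^{o(kL)}$. The remaining edges supply the terms $1$ and $\epsilon$ in $\nu^1$ and $\nu^3$. Using $\nu^3_\mp(m)=\nu^1_\pm(-m)$, we obtain

$$
\mathbb P(S\ge0,\ \mathcal H)\le\mathbb E[e^S;\mathcal H]\le e^{-kL(J-C\eta-o(1))}\le e^{-kL(J-\delta/2)}
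$$

for $\eta$ small enough.

There are at most $(2en/k)^k$ choices of $y$. For $k>ne^{-(J-\delta)L}$, their total contribution is at most $(2e^{1-\delta L/2})^k$. The sum over $k\ge1$ and $m\in\mathcal M$ tends to zero. Hence the exponent is at least $J$.

### 3. Lower bound on the errors

Consider the tilted profile

$$
\pi=\big(\nu^1_+(m)e^{-t(1-\omega m)},\ \nu^1_-(m)e^{t(1+\omega m)}\big).
$$

It satisfies

$$
\pi_+(1-\omega m)-\pi_-(1+\omega m)=g_m'(t),\qquad K(\pi\|\nu^1(m))=g_m(t)-tg_m'(t).
$$

Take $t$ slightly larger than the maximizer of $g_m$. The first quantity is then negative, and the second is below $I(m)+\delta$. A correctly labeled node of $V_1$ with profile $\lfloor L\pi\rfloor$ violates Eq. (C1). The same construction works in $V_3$ with $I(-m)$.

For each $m\in\mathcal M$, use this profile in a block whose rate is $J$, and use the mean profile in the other block. Given $(y,\chi)$, choose the $m\in\mathcal M$ nearest to the mean of $z^{y,\chi}$. Apply Lemma 2, with $J+\delta$ in place of $J$, together with Eq. (2).

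Whp, every pair $(y,z^{y,\chi})$ with at most $ne^{-(J+3\delta)L}$ errors and with the block means of part 1 then contains a node violating Eq. (C1). It cannot be a maximizer. This proves Theorem 2. ∎

## Appendix D: Derivation of the bound for all two-group methods

Define the Chernoff–Hellinger divergence [11] of the two mean profiles by

$$
\mathrm{CH}(m)=\max_{0\le\lambda\le1}\sum_\pm\Big[\lambda\nu^1_\pm+(1-\lambda)\nu^3_\pm-(\nu^1_\pm)^\lambda(\nu^3_\pm)^{1-\lambda}\Big].
$$

The maximizing $\lambda$ is interior. Setting the derivative to zero shows that $\pi_\pm=(\nu^1_\pm)^\lambda(\nu^3_\pm)^{1-\lambda}$ satisfies

$$
K(\pi\|\nu^1(m))=K(\pi\|\nu^3(m))=\mathrm{CH}(m). \tag{D1}
$$

The function $\mathrm{CH}$ is continuous and even. It is convex because weighted geometric means are concave. Thus $\mathrm{CH}(m)\le\mathrm{CH}(1)=J_*$, while $\mathrm{CH}(0)=J_{\rm split}$.

For $0<\lambda<1$, Hölder's inequality gives $(1+\alpha)^\lambda(\epsilon+\alpha)^{1-\lambda}>\epsilon^{1-\lambda}+\alpha$. Therefore

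$$
J_*<\max_\lambda\,(1+\epsilon-\epsilon^{1-\lambda}-\epsilon^\lambda)=J_0.
$$

It remains to show that the exponent is at most $J$ whenever the output satisfies $\mathrm{CH}(m_2)\le J$ whp. Both claims then follow, by taking $J=J_*$ or $J$ arbitrarily close to $J_{\rm split}$.

Generate the output by first drawing $y$ and then drawing $z$ given $y$. By Lemma 1, the second step depends only on $\chi$ and $\mathcal F_y$. With auxiliary randomness, it can be realized by variables $z^{y,\chi}$ that are $\mathcal F_y$-measurable for each fixed $\chi$.

Call a partition *repeated* if at least $2^R$ partitions share its table and its labels on $V_2$. Apply Lemma 2 with the profile (D1), together with Eq. (2) and swapping. Whp, if the output has $y$ within distance $k_0$ of $s$, then it is repeated.

Now fix the graph and $y$. Partitions with equal tables are output with equal probability, and the classes belonging to different $z$ are disjoint. The probability of outputting a repeated partition with this $y$ is therefore at most $2^{-R}$. Summing over the $e^{o(R)}$ labelings near $s$ gives $o(1)$.

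Labelings near $-s$ are handled by applying the same argument to the method with its two labels exchanged. This proves Theorem 3. ∎

## Appendix E: Derivation of the bound for the semidefinite relaxation

In the SDP, the vectors of the community nodes vary continuously, so Lemma 1 no longer applies. Instead, we show that the overlapping nodes lean toward their local fields. We then show that a small random sample of nodes reflects this tendency, uniformly over nearly optimal solutions.

Throughout, $\tau<0$ and $L=\kappa\log n$. Write $X_{jk}=\langle v_j,v_k\rangle$ with unit vectors $v_j$ whose block means are $m_1,m_2,m_3$. Put

$$
w=\tfrac12(m_1-m_3),\qquad \phi_j=\langle v_j,w\rangle=\frac{(Xs)_j}{2n},\qquad \bar v=\frac{1}{\mathrm{vol}}\sum_jd_jv_j.
$$

### 1. Nearly optimal solutions

For a graph $G$, let $f_G(X)=\langle M,X\rangle/2$, and let $\operatorname{opt}(G)$ be its maximum. We have

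$$
f_G(X)=\min_\xi\sum_{jk\in E(G)}\langle v_j-\xi,v_k-\xi\rangle,
$$

with the minimum at $\xi=\bar v$. If $G'$ is obtained by adding an edge set $E'$, it follows that

$$
\Big|f_{G'}(X)-f_G(X)-\sum_{jk\in E'}X_{jk}\Big|\le3|E'|\max(|\bar v_G|,|\bar v_{G'}|). \tag{E1}
$$

In particular, each added edge changes $f$ by at most $4$.

Call $X$ *nearly optimal* if $f_G(X)\ge\operatorname{opt}(G)-n$. The bounds $\|W\|,\|M-\bar M\|=O(\sqrt L)$ hold for any graph within $O(L)$ edges of a graph in $\mathcal E$. For such a graph, a nearly optimal $X$ has $F=2(1-\epsilon)-o(1)$. Since $\tau<0$, this gives

$$
|w|=1-o(1),\qquad |m_1+m_3|+|m_2|+|\bar v|=o(1),\qquad \sum_{i\in V_c}|v_i-s_iw|^2=o(n). \tag{E2}
$$

### 2. Alignment of the overlapping block

For $j\in V_2$, put $h_j=(As)_j$ and $Z_j=h_j/\sqrt{2L}$. The $Z_j$ are independent, symmetric and asymptotically standard Gaussian. We write $[\,\cdot\,]$ for the average over $V_2$.

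**Lemma 3.** *Whp, every nearly optimal $X$ satisfies $[Z\phi]\ge\gamma-o(1)$.*

*Proof.* Suppose that $X$ satisfies Eq. (E2). Replacing $v_i$ by $s_iw$ on $V_c$ changes $\langle W,X\rangle$ by $o(n\sqrt L)$. The rank-one terms of $M$ and $\bar M$ also contribute equally up to $o(n\sqrt L)$, because $|\sum_jd_jv_j|=o(nL)$ and $|\sum_j(W\mathbf1)_jv_j|=O(n\sqrt L)$. Hence

$$
\langle M,X\rangle=nLF+s^\top Ws+2\sum_{j\in V_2}h_j\phi_j+\langle W_{22},X_{22}\rangle+o(n\sqrt L), \tag{E3}
$$

where the subscript $22$ denotes the block $V_2\times V_2$.

We build a competitor $X'$. Take $\theta\in[0,1]$, let $\xi_j=\operatorname{sign}h_j$, and let $e$ be a unit vector orthogonal to all $v_j$. Assign $s_ie$ to each $i\in V_c$. To $j\in V_2$ assign

$$
\theta\xi_je+\sqrt{1-\theta^2}\,\frac{v_j-m_2}{1+|m_2|},
$$

completed to a unit vector in a private orthogonal direction.

Whp $[\xi]=O(n^{-1/3})$. Also $\xi^\top W_{22}\xi=o(n)$ whp, since $\xi$ is independent of $W_{22}$. So $X'$ satisfies Eq. (E2), its term $nLF$ is maximal up to $o(n)$, and

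$$
\langle W_{22},X'_{22}\rangle=(1-\theta^2)\langle W_{22},X_{22}\rangle+o(n\sqrt L).
$$

Comparing $X$ with $X'$ in Eq. (E3) gives

$$
2\sum_jh_j\phi_j\ge2\theta\sum_j|h_j|-\theta^2\langle W_{22},X_{22}\rangle-o(n\sqrt L).
$$

We bound the last inner product as in Ref. [18]. Grothendieck's inequality, whose constant is below $1.8$, gives

$$
\langle W_{22},X_{22}\rangle\le1.8\max_{x,x'\in\{\pm1\}^{V_2}}x^\top W_{22}x'.
$$

Each $x^\top W_{22}x'$ has variance at most $2\alpha n\cdot\sigma\alpha L$. By Bernstein's inequality and a union bound over $4^{\alpha n}$ pairs, the maximum is whp at most $3\alpha n\sqrt{\sigma\alpha L}$. Now divide by $2\alpha n\sqrt{2L}$, use $[|Z|]\to\sqrt{2/\pi}$, and optimize over $\theta$. ∎

### 3. Sampling from nearly optimal solutions

Fix $i\in V_1$ and a constant $C'$. Let $H$ be the random graph with the edges at $i$ deleted, and let

$$
\mathcal N=\{X:f_H(X)\ge\operatorname{opt}(H)-C'L\}.
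$$

**Lemma 4.** *Given $H$, let $j_1,\dots,j_r\ne i$ be independent nodes with laws $\mu_a$, which may depend on $H$. Assume $r\le C'L$ and $\mu_a(j)\le C'/n$. Then, in probability,*

$$
\frac1L\sup_{X\in\mathcal N}\sum_{a=1}^r\big(\phi_{j_a}-\mu_a(\phi)\big)\to0.
$$

*Proof.* The supremum is at least its value at a fixed optimizer of $H$, whose mean absolute value is $O(\sqrt L)$. It therefore suffices to show that the expected supremum is at most $o(L)$.

*Reduction to uniform nodes.* By symmetrization, the expected supremum is at most $2\,\mathbb E\sup_{\mathcal N}\sum_ab_a\phi_{j_a}$, where the $b_a$ are independent uniform signs. By rejection sampling, the $j_a$ are whp a subsequence of $r'=O(L)$ independent uniform nodes other than $i$. By Jensen's inequality, including the rejected terms only increases the expectation over the signs. So we may take the $j_a$ uniform, and must show $\mathbb E\,\Xi=o(L)$ for

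$$
\Xi=\sup_{X\in\mathcal N}\sum_{a=1}^{r'}b_a\phi_{j_a}.
$$

*Adding stars.* Fix an integer $\ell$. Let the star $S_a$ join $j_a$ to $\ell$ distinct uniform nodes other than $i$ and $j_a$. Take them from $V_1$ if $b_a=1$ and from $V_3$ if $b_a=-1$. Let $H^+=H\cup\bigcup_aS_a$. Whp, all added edges are new and distinct.

Take $X$ attaining $\Xi$. It does not depend on the leaves, so by Eq. (E2) the mean of $X_{j_ak}$ over a leaf $k$ is $b_a\phi_{j_a}+o(1)$. Let $X^+$ be an optimizer for $H^+$, chosen as a function of that graph. Applying Eq. (E1) to $X$ and to $X^+$ gives

$$
\ell\,\mathbb E\,\Xi-C'L-o(L)\le\mathbb E\big[\operatorname{opt}(H^+)-\operatorname{opt}(H)\big]\le\sum_a\mathbb E\sum_{jk\in S_a}X^+_{jk}+o(L). \tag{E4}
$$

Exceptional events cost only $o(L)$ here, since every term is always $O(L)$.

*The stars look like ordinary edges.* For a center $j$ and a side $b$, let $n_j^b$ be the number of possible leaves and $p_j^b\ge\epsilon\rho$ their edge probability. Let $d_j^b$ be the number of them adjacent to $j$ in $H$. For one random star $S$ and any bounded function $\Psi$,

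$$
\mathbb E\,\Psi(H\cup S,S)=\mathbb E\big[\Psi(H,S)\,\mathbf 1\{S\subset H\}\,(p_j^b)^{-\ell}\big]. \tag{E5}
$$

In particular, the law of $H\cup S$ has a density with respect to that of $H$. It is the average over $j,b$ of $(d_j^b)_\ell/[(n_j^b)_\ell(p_j^b)^\ell]$, where $(\cdot)_\ell$ denotes the falling factorial. These terms have mean one and bounded variance. Terms with different centers share at most one edge variable, so their covariance is $O(L/n)$.

One star therefore changes the law by $O(\sqrt{L/n})$ in total variation, and $O(L)$ stars change it by $o(1)$. In the $a$th term of Eq. (E4), we may thus omit the other stars at a cost $o(1)$.

By Eq. (E5) and the concentration of $d_j^b$, that term equals

$$
\ell\,\mathbb E\operatorname*{avg}_{j,b}\ \frac1{n_j^bp_j^b}\sum_{k\text{ on side }b}A_{jk}X_{jk}+o(1),
$$

where $A$ and $X$ are now the adjacency matrix and the chosen optimizer of $H$. Replacing $A_{jk}$ by $p_j^b$ costs $O(\|W\|/L)=o(1)$ on $\mathcal E$, and the complement contributes $o(1)$ by the Cauchy–Schwarz inequality. What remains is

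$$
\ell\,\mathbb E\operatorname*{avg}_j\big\langle v_j,\tfrac12(m_1+m_3)\big\rangle+o(1),
$$

which is $o(1)$ by Eq. (E2).

Equation (E4) now gives $\mathbb E\,\Xi\le C'L/\ell+o(L)$. Since $\ell$ is arbitrary, the lemma follows. ∎

### 4. Proof of Theorem 4

Fix $T$ such that $q=(\gamma-\mathbb E(|Z|-T)_+)/T$ is positive. By continuity of $\tilde J$, it suffices to prove the theorem with $q$ in place of $q_*$. We may assume $ne^{-(\tilde J(q)+\delta)L}\ge1$.

Fix $U\subset V_1$ of size $\lfloor n/L^2\rfloor$. Let $Z_j^\circ$ be $Z_j$ computed without the edges to $U$, so that $\mathbb E|Z_j-Z_j^\circ|=O(L^{-3/2})$. Let $\psi_j$ be $Z_j^\circ/T$ clipped to $[-1,1]$. The event $\mathcal G=\{|[\psi]|\le L^{-4/3}\}$ depends only on the graph outside $U$, and it holds whp. Since $|\phi_j|\le1$, Lemma 3 shows that whp

$$
[\psi\phi]\ge q-o(1)\quad\text{for all nearly optimal }X. \tag{E6}
$$

Give each edge from $U$ to $j\in V_2$ an independent mark $\pm$ with probability $(1\pm\psi_j)/2$. Choose $t$ slightly above the maximizer of $\tilde g_q$, so that

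$$
\tilde g_q'(t)<0,\qquad \tilde g_q(t)-t\tilde g_q'(t)<\tilde J(q)+\delta/2.
$$

For $i\in U$, count its edges to $V_1\setminus U$, its edges to $V_3$, and its edges marked $+$ and $-$. Let $B_i$ be the event that these counts are

$$
p_1=\lfloor Le^{-t}\rfloor,\qquad p_3=\lfloor\epsilon Le^t\rfloor,\qquad p_\pm=\lfloor\tfrac\alpha2Le^{\mp qt}\rfloor.
$$

Given the graph outside $U$, the events $B_i$ are independent. On $\mathcal G$, each has probability $(1+o(1))\beta$. Here $\beta$ is the probability of these four values under independent Poisson laws with means $L,\epsilon L,\alpha L/2,\alpha L/2$. By Stirling's formula, $\beta\ge e^{-(\tilde J(q)+\delta/2)L}$ for large $n$. Hence $|U|\beta\to\infty$, and whp at least $|U|\beta/2$ of the events occur.

Now condition on $B_i\cap\mathcal G$. The law of $H$ acquires the density $1+o(1)$ on $\mathcal G$, so properties of $H$ that hold whp still do. These include Eqs. (E2) and (E6) for all $X\in\mathcal N$.

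Whp, $i$ has no neighbor in $U$. Its other neighbors are independent draws conditioned to be distinct, and distinctness has probability $1-o(1)$. There are $p_1$ uniform draws from $V_1\setminus U$, $p_3$ uniform draws from $V_3$, and $p_\pm$ draws from $V_2$ with weights $1\pm\psi_j$.

The degree of $i$ is $O(L)$. By Eq. (E1), every optimizer for the full graph therefore lies in $\mathcal N$ when $C'$ is large enough. Lemma 4, Eqs. (E2) and (E6), and $p_+\le p_-$ show that whp all these optimizers satisfy

$$
\sum_{j\sim i}\phi_j\le p_1-p_3+q(p_+-p_-)+o(L)=L\tilde g_q'(t)+o(L).
$$

Put $\zeta_i=\sum_{j\ne i}M_{ij}v_j$. Since $\bar v=o(1)$, we have $\langle\zeta_i,w\rangle=\sum_{j\sim i}\phi_j+o(L)<0$. Optimality in the single vector $v_i$ forces $v_i=\zeta_i/|\zeta_i|$. Thus $\phi_i<0$, and $i$ is misplaced by every optimizer.

Consequently, the expected number of $i\in U$ for which $B_i\cap\mathcal G$ holds but some optimizer does not misplace $i$ is $o(|U|\beta)$. By Markov's inequality, whp every optimizer misplaces at least

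$$
|U|\beta/4\ge ne^{-(\tilde J(q)+\delta)L}
$$

nodes. This proves Theorem 4. ∎
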